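# Private Release of Text Embedding Vectors without Gordon's Theorem

Claude

*Autonomous unpublished manuscript*

## Abstract

A privacy guarantee is easier to trust when its proof can be checked from first principles. Feyisetan and Kasiviswanathan (2021) privatize embedding vectors by a Gaussian projection followed by additive noise. Their main theorem says that this mechanism is $(\epsilon,\delta)$-Lipschitz private, and their argument rests on Gordon's theorem. We prove it from the triangle, Markov and Jensen inequalities and one Gaussian integral. The proof works for every embedding model once the projected dimension is at least $2\ln(1/\delta)/\beta^2$, where $\beta$ is the distortion parameter, so the original Gaussian width term is unnecessary. The projection may be public, and any number of inputs may change at once. The same method gives the original guarantee for linear models. We also show that the sensitivity lemma in the original argument is false as stated, so the new proof closes a gap.

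## 1 Introduction

Text data is often sensitive, and so are the vectors that represent it. Differential privacy (Dwork et al., 2006) limits what a released value can reveal about its input. Its metric version, Lipschitz privacy (Chatzikokolakis et al., 2013), suits embeddings because it asks that nearby inputs be hard to tell apart.

Noise added directly to a vector in $\mathbb{R}^d$ has norm growing with $d$ (Feyisetan et al., 2020). Feyisetan and Kasiviswanathan (2021), henceforth FK, therefore first apply a random matrix $\Phi\in\mathbb{R}^{m\times d}$ and add the noise in $\mathbb{R}^m$. Their main theorem (FK, Proposition 5) states that this mechanism, PRIVEMB, is $(\epsilon,\delta)$-Lipschitz private when

$$m\ \ge\ C\big(\omega(\mathcal X)+\sqrt{\ln(1/\delta)}\big)^2/\beta^2. \tag{1}$$

Here $\mathcal X$ is the range of the embedding model, $\omega$ is the Gaussian width, and $C$ is the sufficiently large absolute constant implicit in their $\Omega(\cdot)$ notation.

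The argument of FK seeks one event on which $\Phi$ stretches no pair of points of $\mathcal X$ by more than $1+\beta$. This calls for Gordon's theorem, whose standard proof uses a comparison inequality for Gaussian processes and concentration of measure.

The definition of privacy, however, fixes the two inputs before any coins are tossed. The exceptional event may therefore depend on those inputs. In this paper we use that freedom to remove the supremum over $\mathcal X$, together with everything needed to control it. The whole proof is in Appendix A.

### 1.1 Related Work

The only earlier argument we know for this theorem is that of FK. We keep its first step, the standard triangle inequality bound on a ratio of noise densities (see also Chaudhuri et al., 2011; Andrés et al., 2013). We replace its use of global sensitivity, Gaussian width and the theorem of Gordon (1988).

Projection followed by Gaussian noise was analyzed by Kenthapadi et al. (2013) and by Li and Li (2023). Their high-probability sensitivity bounds combine a chi-square tail with a union bound over the $d$ coordinate directions.

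Closest in method is the work of Rakotomamonjy and Ralaivola (2021). They bound the projected difference of one fixed pair of datasets and charge the failure probability to $\delta$, so that idea is not ours. Their mechanism is different, and its analysis uses Beta distributions, Bernstein's inequality and Rényi privacy. Hu et al. (2026) also use events that depend on the input pair, for Wishart projections. They treat changes in several columns by group privacy or a union bound, both of which enlarge $\delta$. We use convexity, which leaves $\delta$ unchanged.

Our Gaussian integral is the Chernoff computation familiar from elementary proofs of the Johnson-Lindenstrauss lemma (Indyk and Motwani, 1998; Dasgupta and Gupta, 2003). Applying Jensen's inequality to an average of dependent variables goes back to Hoeffding (1963, Section 5). Our contribution is to show that these tools suffice for the full theorem.

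## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $\epsilon>0$, and $\beta,\delta\in(0,1)$. The set $\mathcal X\subseteq\mathbb{R}^d$ of possible embeddings is nonempty and otherwise arbitrary.

### 2.1 Background on Lipschitz Privacy

**Definition 1** (Lipschitz Privacy). A randomized algorithm $\mathcal A$ on a space with metric $D$ is $(\epsilon,\delta)$-*Lipschitz private* if all inputs $x,x'$ and measurable sets $U$ satisfy

$$\Pr[\mathcal A(x)\in U]\le e^{\epsilon D(x,x')}\Pr[\mathcal A(x')\in U]+\delta .$$

As in FK, the probability covers all coins of the algorithm, including the draw of $\Phi$. On tuples in $\mathcal X^n$ we use

$$D(x,x')=\sum_{i=1}^n\|x_i-x_i'\|.$$

When $n=1$, or when only one user's vector changes, this is the Euclidean distance used by FK.

### 2.2 Dimensionality Reduction

The matrix $\Phi\in\mathbb{R}^{m\times d}$ has independent $\mathcal N(0,1/m)$ entries. For a fixed $v\neq0$, the coordinates of $\Phi v$ are independent $\mathcal N(0,\|v\|^2/m)$ variables, so

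$$\sqrt m\,\Phi v/\|v\|\sim\mathcal N(0,I_m). \tag{2}$$

The privacy proof uses nothing else about $\Phi$.

The Gaussian width is $\omega(\mathcal X)=\mathbb{E}\sup_{x\in\mathcal X}\langle x,\xi\rangle\ge0$, where $\xi\sim\mathcal N(0,I_d)$. We need it only to compare our statements with those of FK.

## 3 Our Approach

We analyze the mechanism of FK without changing it.

> **Algorithm 1: PRIVEMB** (FK)
>
> **Input:** $x_1,\dots,x_n\in\mathcal X$ and parameters $\epsilon,\beta,m$.
>
> 1. Draw $\Phi$.
> 2. Independently draw $\kappa_1,\dots,\kappa_n\in\mathbb{R}^m$ with density proportional to $\exp(-\epsilon\|z\|/(1+\beta))$.
> 3. Release $w=(w_1,\dots,w_n)$, where $w_i=\Phi x_i+\kappa_i$.

Given $\Phi$, the privacy loss between two inputs is at most $\epsilon/(1+\beta)$ times the total length of their projected differences. We therefore only need to know that $\Phi$ rarely stretches this one total. All proofs are in the appendices.

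**Lemma 1.** *For fixed $v_1,\dots,v_n\in\mathbb{R}^d$,*

$$\Pr\Big[\sum_i\|\Phi v_i\|>(1+\beta)\sum_i\|v_i\|\Big]\le e^{-m\beta^2/2}.$$

**Proposition 2** (Main theorem). *If $m\ge2\ln(1/\delta)/\beta^2$, then* PRIVEMB *is $(\epsilon,\delta)$-Lipschitz private, even when $\Phi$ is released with $w$.*

Since $\omega(\mathcal X)\ge0$, condition (1) with any $C\ge2$ implies our hypothesis. Proposition 2 thus contains FK's Proposition 5. It also covers domains of infinite width, such as $\mathcal X=\mathbb{R}^d$.

## 4 Utility Analysis of Alg. PRIVEMB

The main theorem does not depend on this section. We include it to show how much of FK's utility analysis follows from the same method. Fix inputs with $\|x_i\|\le\tau$, and put

$$\rho=2m\ln(2nm/\delta)/\epsilon .$$

We use a standard noise bound (Chaudhuri et al., 2011) and an analogue of Lemma 1 for inner products.

**Claim 3.** *With probability at least $1-\delta/2$, every $\|\kappa_i\|$ is at most $\rho$.*

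**Lemma 4.** *For fixed vectors $v,u_1,\dots,u_n$ with $\|u_i\|\le s$,*

$$\Pr\Big[\frac1n\sum_i\big|\langle\Phi u_i,\Phi v\rangle-\langle u_i,v\rangle\big|>\beta s\|v\|\Big]\le2e^{-m\beta^2/8}.$$

### 4.1 Distance and Inner-Product Guarantees

**Proposition 5.** *Fix $k\ge1$ pairs of indices, and let $m\ge8\ln(12k/\delta)/\beta^2$. With probability at least $1-\delta$, each of these pairs $(i,j)$ satisfies*

$$\big|\|w_i-w_j\|-\|x_i-x_j\|\big|\le2\beta\tau+2\rho, \tag{3}$$

$$\big|\langle w_i,w_j\rangle-\langle x_i,x_j\rangle\big|\le\beta\tau^2+4\tau\rho+\rho^2. \tag{4}$$

These are the error bounds of FK's Propositions 7 and 8, but our hypothesis differs from theirs. To cover all pairs we need $m$ of order $\ln(n/\delta)/\beta^2$, whereas they assume (1). Some change is necessary, because (1) does not imply the bounds for all pairs (Proposition 8(c) below).

### 4.2 Performance on Linear Models

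Fix labels $y_1,\dots,y_n$ and a loss $\ell(\cdot\,;y)$ that is $\lambda_\ell$-Lipschitz for each $y$. Let $\theta^\star$ minimize $\frac1n\sum_i\ell(\langle x_i,\theta\rangle;y_i)$ over $\Theta\subset\mathbb{R}^d$, and write $\|\Theta\|=\sup_{\theta\in\Theta}\|\theta\|$. The training loss is an average, so Lemma 4 applies with no union bound over the inputs.

**Proposition 6.** *If $m\ge8\ln(6/\delta)/\beta^2$, then with probability at least $1-\delta$,*

$$\inf_{\theta\in\Theta}\frac1n\sum_i\ell(\langle w_i,\Phi\theta\rangle;y_i)\le\frac1n\sum_i\ell(\langle x_i,\theta^\star\rangle;y_i)+\lambda_\ell(2\rho+\beta\tau)\|\Theta\|.$$

This is the conclusion of FK's Proposition 9. For $\delta\le1/2$, our hypothesis follows from (1) with $C=32$.

## 5 Evaluation of the Bounds

### 5.1 The Gaussian Tail Is Necessary

For $n=1$, the only estimate in our proof is a tail bound for the norm of one Gaussian vector. Conversely, the conclusion of Proposition 2 implies such a bound, so no proof of it can avoid establishing one.

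**Proposition 7.** *Let $n=1$ and $|\mathcal X|\ge2$, and fix $m,\beta,\delta$. The release $(\Phi,w)$ is $(\epsilon,\delta)$-Lipschitz private for every choice of $\epsilon>0$ if and only if*

$$\delta\ge\Pr\big[\|g\|>(1+\beta)\sqrt m\,\big],\qquad g\sim\mathcal N(0,I_m).$$

### 5.2 The Uniform Sensitivity Bound Fails

Let

$$\Delta_\Phi=\sup_{x\ne x'\in\mathcal X}\frac{\|\Phi(x-x')\|}{\|x-x'\|}.$$

FK's Lemma 4 asserts that, under (1), $\Delta_\Phi\le1+\beta$ with probability at least $1-\delta$. But shrinking $\mathcal X$ reduces $\omega(\mathcal X)$ and leaves $\Delta_\Phi$ unchanged. Gordon's theorem controls $\Delta_\Phi$ through the width of the *normalized* differences. The width of $\mathcal X$ itself gives an additive error bound (Liaw et al., 2017).

**Proposition 8.** *Let $\mathcal X=\{-1/d,1/d\}^d$, which has width $\sqrt{2/\pi}$ for every $d$. Fix any $m,\beta,\delta$, and let $d\to\infty$. Each of the following holds with probability tending to one.*

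*(a) $\Delta_\Phi\ge\sqrt{d/(2\pi m)}$.*

*(b) For a sufficiently large fixed $\epsilon$, the mechanism with the drawn $\Phi$ held fixed is not $(\epsilon,\delta)$-Lipschitz private.*

*(c) If the inputs are all $2^d$ points of $\mathcal X$, with $\tau=d^{-1/2}$ and $\epsilon=d^2$, then some pair violates both (3) and (4).*

By part (b), the average over $\Phi$ in Definition 1 is essential, both to FK's theorem and to ours. The guarantee concerns inputs chosen independently of $\Phi$.

For a finite vocabulary, a uniform guarantee is still easy to obtain. If $m\ge2\ln(|\mathcal X|^2/\delta)/\beta^2$, then Lemma 1 and a union bound give $\Delta_\Phi\le1+\beta$ with probability at least $1-\delta$.

### 5.3 Parameters Used in Practice

FK's experiments take $\delta=10^{-6}$ and set the width to $\sqrt{\log d}$. Our guarantee needs no estimate of the width. Their Appendix A pairs dimensions $50,100,200$ with $\beta=0.93,0.66,0.468$. In each case $m\beta^2>43$, so Proposition 2 certifies privacy with $\delta=10^{-9}$.

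## 6 Concluding Remarks

Privacy compares two inputs at a time, so the projection only has to behave well on their difference. For PRIVEMB this reduces the privacy theorem to one Gaussian integral. The resulting dimension bound is explicit, and it depends on neither the embedding model nor the number of users.

# Supplementary Material

## A Proofs for Section 3: The Main Theorem

**Lemma 1 (Restated).** *For fixed $v_1,\dots,v_n$, the event $\sum_i\|\Phi v_i\|>(1+\beta)\sum_i\|v_i\|$ has probability at most $e^{-m\beta^2/2}$.*

*Proof.* Discard the zero vectors. If none remain, the event is empty. Otherwise put

$$b=1+\beta,\qquad p_i=\frac{\|v_i\|}{\sum_j\|v_j\|},\qquad g_i=\frac{\sqrt m\,\Phi v_i}{\|v_i\|}.$$

The event is then $\sum_ip_i\|g_i\|>b\sqrt m$.

The function $h(r)=e^{(1-b^{-2})r^2/2}$ is convex and increasing on $[0,\infty)$. By (2),

$$\mathbb{E}\,h(\|g_i\|)=(2\pi)^{-m/2}\int_{\mathbb{R}^m}e^{-\|z\|^2/(2b^2)}\,dz=b^m .$$

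By Markov's inequality, Jensen's inequality and $b\le e^\beta$, the probability of the event is at most

$$\frac{\mathbb{E}\,h\big(\sum_ip_i\|g_i\|\big)}{h(b\sqrt m)}\le\frac{\sum_ip_i\,\mathbb{E}\,h(\|g_i\|)}{h(b\sqrt m)}=\frac{b^m}{e^{m\beta+m\beta^2/2}}\le e^{-m\beta^2/2}.\qquad\square$$

**Proposition 2 (Restated).** *If $m\ge2\ln(1/\delta)/\beta^2$, then $\mathcal A(x)=(\Phi,w)$ is $(\epsilon,\delta)$-Lipschitz private, and so is $w$ alone.*

*Proof.* Fix $x,x'\in\mathcal X^n$. Let $B$ be the event of Lemma 1 for $v_i=x_i-x_i'$, so that $\Pr[B]\le\delta$.

Given $\Phi$, let $q_x$ and $q_{x'}$ be the densities of $w$ on the two inputs. Outside $B$, the triangle inequality gives, for every $w$,

$$\ln\frac{q_x(w)}{q_{x'}(w)}=\frac{\epsilon}{1+\beta}\sum_i\big(\|w_i-\Phi x_i'\|-\|w_i-\Phi x_i\|\big)\le\frac{\epsilon}{1+\beta}\sum_i\|\Phi v_i\|\le\epsilon D(x,x').$$

Hence, for every $\Phi$ and every measurable $U$,

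$$\Pr[\mathcal A(x)\in U\mid\Phi]\le e^{\epsilon D(x,x')}\Pr[\mathcal A(x')\in U\mid\Phi]+\mathbf 1_B .$$

Taking expectations over $\Phi$ proves the claim. For $w$ alone, use sets $U$ that do not constrain $\Phi$. $\square$

## B Proofs for Section 4

*Proof of Claim 3.* In polar coordinates, $\|\kappa_i\|$ has density proportional to $r^{m-1}e^{-\epsilon r/(1+\beta)}$. It is therefore distributed as a sum of $m$ independent exponential variables of mean $(1+\beta)/\epsilon\le2/\epsilon$. Each of these exceeds $\rho/m$ with probability at most $\delta/(2nm)$. Take a union bound over all $nm$ of them. $\square$

*Proof of Lemma 4.* Each summand is homogeneous in $u_i$ and in $v$, so it suffices to treat unit vectors and $s=1$. Put $Y_i=\langle\Phi u_i,\Phi v\rangle-\langle u_i,v\rangle$.

The vectors $a_\pm=(u_i\pm v)/2$ are orthogonal, so $\Phi a_+$ and $\Phi a_-$ are independent. Also $\|a_+\|^2+\|a_-\|^2=1$. By polarization and (2), $mY_i$ has the law of

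$$\|a_+\|^2Q_+-\|a_-\|^2Q_-,$$

where $Q_\pm$ are independent copies of $\|g\|^2-m$ with $g\sim\mathcal N(0,I_m)$. For $|t|\le1/4$,

$$\ln\mathbb{E}\,e^{tQ_\pm}=m\big(-t-\tfrac12\ln(1-2t)\big)=m\sum_{j\ge2}\frac{(2t)^j}{2j}\le2mt^2 .$$

Since $\|a_+\|^4+\|a_-\|^4\le1$, we get $\mathbb{E}\,e^{\pm\beta mY_i/4}\le e^{m\beta^2/8}$. Thus $\mathbb{E}\,e^{\beta m|Y_i|/4}\le2e^{m\beta^2/8}$. Markov's and Jensen's inequalities give

$$\Pr\Big[\frac1n\sum_i|Y_i|>\beta\Big]\le e^{-m\beta^2/4}\cdot\frac1n\sum_i\mathbb{E}\,e^{\beta m|Y_i|/4}\le2e^{-m\beta^2/8}.\qquad\square$$

*Proof of Proposition 5.* For one of the pairs, put $z=x_i-x_j$. Apply Lemmas 4 and 1 twice each, with a single summand. Except with probability $6e^{-m\beta^2/8}\le\delta/(2k)$, we have

$$\big|\|\Phi z\|^2-\|z\|^2\big|\le\beta\|z\|^2,\qquad\big|\langle\Phi x_i,\Phi x_j\rangle-\langle x_i,x_j\rangle\big|\le\beta\tau^2,\qquad\|\Phi x_i\|,\|\Phi x_j\|\le2\tau .$$

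With probability at least $1-\delta$, these hold for all $k$ pairs and the event of Claim 3 holds too.

The first inequality gives $|\|\Phi z\|-\|z\||\le\beta\|z\|\le2\beta\tau$. The noise changes the distance by at most $2\rho$, which proves (3). It changes the inner product by at most

$$\|\Phi x_i\|\|\kappa_j\|+\|\Phi x_j\|\|\kappa_i\|+\|\kappa_i\|\|\kappa_j\|\le4\tau\rho+\rho^2,$$

which proves (4). $\square$

*Proof of Proposition 6.* Apply Lemma 4 with $u_i=x_i$ and $v=\theta^\star$, Lemma 1 with the single vector $\theta^\star$, and Claim 3. The total failure probability is at most $3e^{-m\beta^2/8}+\delta/2\le\delta$. When none of them fails,

$$\frac1n\sum_i\big|\langle w_i,\Phi\theta^\star\rangle-\langle x_i,\theta^\star\rangle\big|\le\beta\tau\|\theta^\star\|+\rho\|\Phi\theta^\star\|\le(\beta\tau+2\rho)\|\Theta\| .$$

Bound the infimum by its value at $\theta^\star$ and use the Lipschitz property of $\ell$. $\square$

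## C Proofs for Section 5

*Proof of Proposition 7.* For $n=1$ and $x\ne x'$, the event $B$ in Appendix A has exactly the stated probability, by (2). This proves sufficiency.

For necessity, fix $v=x-x'\ne0$ with $x,x'\in\mathcal X$, and fix $c>1+\beta$ and $R>0$. Put $a=\epsilon/(1+\beta)$ and

$$U=\{(\Phi,w):\ \|\Phi v\|\ge c\|v\|,\ \ a\|w-\Phi x\|\le R\}.$$

Then

$$\Pr[\mathcal A(x)\in U]=\Pr[\|g\|\ge c\sqrt m\,]\cdot\Pr[a\|\kappa_1\|\le R],$$

which does not depend on $\epsilon$. On $U$, the triangle inequality gives $q_{x'}/q_x\le e^{2R-ac\|v\|}$. Therefore

$$e^{\epsilon\|v\|}\Pr[\mathcal A(x')\in U]\le\exp\Big(2R-\epsilon\|v\|\Big(\frac{c}{1+\beta}-1\Big)\Big),$$

which tends to $0$ as $\epsilon\to\infty$. Privacy for every $\epsilon$ thus forces $\delta\ge\Pr[\mathcal A(x)\in U]$. Let $R\to\infty$ and then $c\downarrow1+\beta$. $\square$

*Proof of Proposition 8.* The width is $\mathbb{E}\|\xi\|_1/d=\sqrt{2/\pi}$. Put $\mu=1/\sqrt{2\pi m}$, and let $x\in\mathcal X$ have the same signs as the first row of $\Phi$. Then $\|x\|=d^{-1/2}$. By the law of large numbers,

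$$(\Phi x)_1=\frac1d\sum_j|\Phi_{1j}|\longrightarrow2\mu\quad\text{in probability}.$$

So $(\Phi x)_1\ge\mu$ with probability tending to one. We work on this event and compare $x$ with $-x$.

(a) We have $\Delta_\Phi\ge\|\Phi x\|/\|x\|\ge\mu\sqrt d$.

(b) Take $\epsilon$ so large that $p=\Pr[\|\kappa_1\|<\mu]>(1+\delta)/2$. The first output coordinate is positive with probability at least $p$ on input $x$, and at most $1-p$ on input $-x$. Privacy would require $p\le e^{2\epsilon/\sqrt d}(1-p)+\delta$, which is false for large $d$.

(c) Here $\tau\to0$ and $\rho=O(1/d)$, so the right sides of (3) and (4) tend to $0$. So do the distance and inner product of $x$ and $-x$.

Let $w_+$ and $w_-$ be the vectors released for these two points. Since $x$ depends only on $\Phi$, each of their noise vectors has the law of $\kappa_1$ and tends to $0$ in probability. Hence $w_++w_-\to0$ in probability. With probability tending to one, $\|w_+-w_-\|\ge\mu$ and

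$$\langle w_+,w_-\rangle=\tfrac14\big(\|w_++w_-\|^2-\|w_+-w_-\|^2\big)\le-\mu^2/5 .$$

Both bounds therefore fail. $\square$
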